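# The Projection Median Under Distortion, with Deterministic and Faster Randomized Approximations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Durocher, Leblanc, and Skala showed that the projection median of a multiset $P$ of $n$ points in $\mathbb R^d$ is a weighted mean of $P$, and used this to approximate it by sampling. We strengthen both results. Let $\Delta$ be the diameter of $P$. We show that the weights can be taken from any point set, in any dimension, whose squared pairwise distances match those of $P$ within a factor $1\pm\delta$. The resulting error is $O(\delta^{1/20})\Delta$, independently of $n$ and $d$. The proof leads to a deterministic algorithm with error $\epsilon\Delta$ that runs in time polynomial in $n$ and $d$ for every fixed $\epsilon$. Earlier deterministic methods are exponential in $d$. We also give a randomized algorithm that attains error $\epsilon\Delta$ with constant probability in expected time $O(nd+n\epsilon^{-2}\log d)$. Running times refer to a real RAM that can evaluate elementary functions, the normal distribution function, and its inverse.

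## 1 Introduction

The projection median $\mathcal M(P)$ is a robust estimator of location, obtained by integrating the medians of the one-dimensional projections of a point set $P$. It was introduced by Durocher and Kirkpatrick [7] and studied in higher dimensions by Basu et al. [1]. Durocher, Leblanc, and Skala [8, Theorem 2] proved that it is a weighted mean of $P$, each point being weighted by the probability that it realizes the median in a random direction. Sampling directions then gives relative error $\epsilon$, with high probability, in time
$$O\big(nd\min(d+\epsilon^{-2}\log n,\ \epsilon^{-2}n)\big)$$
[8, Theorem 8]. Chen and Nason [3] later gave another formulation and a numerical method, which they evaluated by simulation.

Durocher et al. ask whether time $O(\epsilon^{-c}nd)$ is possible. By Hoeffding's inequality in Hilbert space [16], their own algorithm needs only $O(nd\epsilon^{-2}\log(1/\zeta))$ time for failure probability $\zeta$. We regard this, together with its acceleration by fast matrix multiplication, as the randomized bound to beat. The deterministic methods known to us are exact computation, in time $n^{O(d)}$ [1], and integration on a grid, in time $n(d/\epsilon)^{O(d)}$ [8, Section 3.1].

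Throughout, $n,d\ge2$, $0<\epsilon\le1/2$, and $\Delta$ is the diameter of $P$. Error $\epsilon\Delta$ implies relative error at most $2\epsilon$ in the sense of [8]. We use a real RAM with unit-cost elementary functions, normal distribution function $\Phi$, and inverse $\Phi^{-1}$. Randomized algorithms may also draw uniform reals and integers. We make three contributions.

**Weighted Means Under Distortion.** In Section 2 we prove that changing each squared distance by a factor $1\pm\delta$, and applying the new weights to the old points, moves the weighted mean by $O(\delta^{1/20})\Delta$. The case $\delta=0$ is the weighted mean formula of [8], together with its invariance under isometries and changes of ambient dimension. For the expected maximum of the projections, comparisons of this kind follow from the Sudakov–Fernique inequality, whose proof uses the signs of the second derivatives of a smoothed maximum [2]. The median has no such sign pattern. We control its second derivatives by those of trimmed variances.

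**Deterministic Approximation.** In Section 3 we attain error $\epsilon\Delta$ deterministically in time $O(n^2d)+n^{O(\epsilon^{-41})}$. We follow the plan of Meka's scheme for the expected supremum of a Gaussian process [13], which reduces the dimension and then discretizes. His comparison arguments do not apply to medians, so both steps need new proofs.

**Faster Randomized Approximation.** In Section 4 we attain error $\epsilon\Delta$ with probability $1-\zeta$ in expected time $O((nd+n\epsilon^{-2}\log d)\log(1/\zeta))$. For $n=d=\epsilon^{-2}$ and constant $\zeta$, this is $O(n^2\log n)$. Independent directions cost $n^{\omega+o(1)}$ in that case, where $\omega$ is the matrix multiplication exponent (see [15] for the bound $\omega\le9/4$). In expected time $O(nd\epsilon^{-2}\log d\log(1/\zeta))$, we can replace $\Delta$ by the radius of the smallest ball containing three quarters of $P$.

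## 2 Expressing the Projection Median with Distorted Weights

Write $P=\{p_1,\dots,p_n\}$, and let $\operatorname{med}(x)$ be the entry of rank $\lceil n/2\rceil$ of $x\in\mathbb R^n$. Let $g$ be a standard Gaussian vector and put $X=(\langle p_i,g\rangle)_{i\le n}$. Let $p_*(g)$ be the point that realizes $\operatorname{med}(X)$, with ties broken by index, and let $w_i(P)$ be the probability that its index is $i$. The length and direction of $g$ are independent, and $\mathbf E\|g\|^2=d$. Thus the definition of $\mathcal M(P)$ and [8, Theorem 2] read
$$\mathcal M(P)=\mathbf E[\operatorname{med}(X)\,g]=\mathbf E[p_*(g)]=\sum_i w_i(P)\,p_i. \tag{1}$$

A multiset $P'=\{p'_1,\dots,p'_n\}$ in any Euclidean space is a *$\delta$-distortion* of $P$ if
$$\big|\,\|p'_i-p'_j\|^2-\|p_i-p_j\|^2\big|\le\delta\|p_i-p_j\|^2\qquad\text{for all }i,j.$$

**Theorem 1.** *There is an absolute constant $C$ such that, for $0\le\delta\le1/2$ and every $\delta$-distortion $P'$ of $P$,*
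$$\Big\|\mathcal M(P)-\sum_i w_i(P')\,p_i\Big\|\le C\delta^{1/20}\Delta .$$

A small additive change in the distances would not suffice. Take $N-1$ copies of the origin and $N$ copies of a basis vector $e_0$. All the weight is on $e_0$. Now move its copies to $e_0+(\log N)^{-1/4}e_i$, for $1\le i\le N$. With probability tending to $1$, their projections take both signs, so almost all the weight passes to the origin.

For the rest of Sections 2 and 3, normalize so that $\Delta=1$, $p_1=0$, and $p'_1=0$. Let $Y$ be the vector of Gaussian projections of $P'$. Implied constants are absolute.

### 2.1 Regular Functions

Let $\|\cdot\|_1$ denote the sum of the absolute values of the entries of a vector or matrix. Let $E_{ij}=(e_i-e_j)(e_i-e_j)^{\mathsf T}$. Call $F:\mathbb R^n\to\mathbb R$ *$K$-regular* if there is a vector field $b$ such that $F$ and $b$ are smooth, are bounded together with their derivatives, and satisfy at every $x$
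$$\nabla^2F=A+\sum_{i<j}\alpha_{ij}E_{ij},\qquad Db=A'-\sum_{i<j}\omega_{ij}E_{ij}, \tag{2}$$
where
$$|\alpha_{ij}|\le\omega_{ij},\qquad \|A\|_1\le K,\qquad \|A'\|_1\le K,\qquad |\langle x,b(x)\rangle|\le K .$$
The coefficients $\alpha_{ij}$ may be much larger than $K$. The field $b$ bounds their effect on average, as the virial identity bounds the pressure of a gas.

**Lemma 2.** *If $F$ is $K$-regular, then $|\mathbf EF(X)-\mathbf EF(Y)|\le4\delta K$.*

*Proof.* Take $X$ and $Y$ independent. Let $Z_s=\sqrt{1-s}\,X+\sqrt s\,Y$ have covariance $\Sigma_s$, and put $\Gamma=\Sigma_1-\Sigma_0$. The entries of $\Sigma_s$ have absolute value at most $2$. Polarization and the distortion bound give
$$|\Gamma_{ij}|\le2\delta,\qquad |\langle\Gamma,E_{ij}\rangle|\le2\delta\langle\Sigma_s,E_{ij}\rangle .$$
Hence, by (2),
$$|\langle\Gamma,\nabla^2F\rangle|\le2\delta\Big(K+\sum_{i<j}\omega_{ij}\langle\Sigma_s,E_{ij}\rangle\Big)\le2\delta\big(3K-\langle\Sigma_s,Db\rangle\big).$$
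Gaussian integration by parts gives
$$\tfrac{\mathrm d}{\mathrm ds}\mathbf EF(Z_s)=\tfrac12\mathbf E\langle\Gamma,\nabla^2F(Z_s)\rangle,\qquad \mathbf E\langle\Sigma_s,Db(Z_s)\rangle=\mathbf E\langle Z_s,b(Z_s)\rangle\ge-K .$$
The derivative is therefore at most $4\delta K$ in absolute value. ∎

### 2.2 Bounding the Median by Regular Functions

Fix an odd, piecewise polynomial $C^2$ function $U$ with $0\le U'\le1$, $U(t)=t$ for $|t|\le1/4$, and $U'(t)=0$ for $|t|\ge1/2$. For sufficiently small $\eta>0$ and an index $q$, put
$$T=C_1\sqrt{\log(1/\eta)},\qquad u(t)=U(t/T),\qquad H_q(x)=u(\operatorname{med}x)\,u(x_q).$$
Then $|u|\le1/2$ and $0\le u'\le1$, while $u''(t)$ and $tu'(t)$ are $O(1)$.

If $|\operatorname{med}X|>t$, then at least half of the $|X_i|$ exceed $t$. By Markov's inequality, $\operatorname{med}X$ has Gaussian tails, uniformly in $n$. For a large enough constant $C_1$, (1) therefore gives
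$$\big|T^2\,\mathbf EH_q(X)-\langle\mathcal M(P),p_q\rangle\big|=O(\eta). \tag{3}$$
The same holds for $Y$ and $P'$.

**Lemma 3.** *For each $q$ there are $O(\eta^{-8})$-regular functions $F_-$ and $F_+$ such that $F_-\le H_q\le F_+$ everywhere and $\mathbf E[F_+(X)-F_-(X)]=O(\eta)$.*

*Proof.* We approximate the median by a trimmed mean whose variance is small, but not too small.

*Trimmed windows.* Let $y_i=u(x_i)$, with order statistics $y_{(1)}\le\dots\le y_{(n)}$. Put
$$Q(t)=y_{(\lceil nt\rceil)},\qquad c=(\lceil n/2\rceil-\tfrac12)/n\in[\tfrac14,\tfrac12],$$
so that $Q(c)=u(\operatorname{med}x)$. For $0<s\le1$, the *window* of width $s$ is the variable $Q(c+s(t-c))$, with $t$ uniform on $(0,1)$. Let $\mu$ be its mean, $V$ its variance, and $r$ its root mean square distance from $Q(c)$. At least a quarter of its mass lies weakly on each side of $Q(c)$, so
$$|\mu-Q(c)|\le2\sqrt V,\qquad V\le r^2\le5V. \tag{4}$$
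As a function of $s$, the quantity $r$ is continuous and nondecreasing. It is at most $1$ and vanishes at $s_0=1/(2n)$. As a function of $x$, it is $2$-Lipschitz for the maximum norm.

Let $L=\lceil\exp(\eta^{-5/2})\rceil$. Choose widths $s_0\le s_1\le\dots\le s_L=1$, with statistics $\mu_a,V_a,r_a$, such that each increment $r_a(X)-r_{a-1}(X)$ has expectation at most $1/L$. An increment exceeds $\eta/2$ with probability at most $2/(L\eta)$. Write this number as $\Phi(-z)$, where $z=\Theta(\eta^{-5/4})$.

The Gaussian isoperimetric inequality [10] states that the $t$-neighbourhood of a set of measure at least $\Phi(z)$ has measure at least $\Phi(z+t)$. Each increment is $4$-Lipschitz in $g$. Hence
$$\mathbf{Pr}\big(\max_a(r_a-r_{a-1})>\eta\big)\le L\,\Phi(-z-\eta/8)\le\frac2\eta e^{-z\eta/8}=O(\eta). \tag{5}$$

*Selecting a window.* Fix smooth functions $\chi,\bar\chi$ with values in $[0,1]$. Let $\chi$ equal $1$ on $[1/5,4]$ and vanish outside $[1/10,5]$. Let $\bar\chi$ equal $1$ on $[0,4]$ and vanish on $[5,\infty)$. Put $\chi_a=\chi(V_a/\eta^2)$ for $1\le a<L$, and $\chi_L=\bar\chi(V_L/\eta^2)$. With $\beta=2\ln L$, define
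$$Z=\sum_{a=1}^Le^{\beta\chi_a},\qquad \lambda_a=\frac{e^{\beta\chi_a}}Z,\qquad F_0=\sum_{a=1}^L\frac{e^{\beta\chi_a}-1}Z\,\mu_a,\qquad F_1=\frac LZ .$$
The coefficients in $F_0$ are nonnegative and sum to $1-F_1$. They vanish unless $V_a\le5\eta^2$. By (4), $|F_0-Q(c)|\le5\eta+F_1$. Thus the functions
$$\tilde F_\pm=F_0\,u(x_q)\pm(6\eta+F_1)$$
satisfy $\tilde F_-+\eta\le H_q\le\tilde F_+-\eta$.

Suppose the event in (5) does not occur. Then either $r_L\le\eta$, or some $r_a$ lies in $[\eta,2\eta]$. In both cases (4) shows that some $\chi_a$ equals $1$, so $F_1\le1/L$. Since $F_1\le1$ always, $\mathbf EF_1(X)=O(\eta)$.

*Derivatives within a chamber.* The hyperplanes $x_i=x_j$ divide $\mathbb R^n$ into chambers. Our functions are continuous, and are $C^2$ up to the boundary of each chamber. Within a chamber, the gradients and Hessians of $\mu_a$ and $V_a$ have $\|\cdot\|_1$-norm $O(1)$. Moreover, $\|\nabla V_a\|_1\le2\sqrt{V_a}$ and $\langle x,\nabla V_a\rangle=O(1)$. Consequently,
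$$\|\nabla\chi_a\|_1=O(\eta^{-1}),\qquad\|\nabla^2\chi_a\|_1=O(\eta^{-2}),\qquad\sum_a\|\nabla\lambda_a\|_1=O(\beta/\eta).$$
Viewing $F_0$ and $F_1$ as functions of the $\chi_a$ and $\mu_a$, we have
$$\frac{\partial F_0}{\partial\chi_a}=\beta\lambda_a(\mu_a-F_0),\qquad 0\le\frac{\partial F_0}{\partial\mu_a}\le\lambda_a\mathbf 1_{\chi_a>0},\qquad\frac{\partial F_1}{\partial\chi_a}=-\beta\lambda_aF_1. \tag{6}$$
Differentiating again shows that their second partial derivatives have absolute sum $O(\beta^2)$. Hence $\|\nabla^2\tilde F_\pm\|_1=O(\beta^2\eta^{-2})$. For a constant $C_2$ chosen below, set
$$b=C_2\beta\eta^{-2}\sum_a\lambda_a\nabla V_a .$$
Then $\|b\|_1$, $|\langle x,b\rangle|$, and $\|Db\|_1$ are all $O(\beta^2\eta^{-3})=O(\eta^{-8})$.

*Jumps between chambers.* Consider a point where the only tie is $x_i=x_j$, at ranks $l$ and $l+1$. On crossing from $x_i<x_j$ to $x_i>x_j$, the gradient of each of our functions $f$ jumps by a multiple $(Jf)(e_i-e_j)$. If a window gives mass $m_l$ to rank $l$, then
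$$J\mu=(m_{l+1}-m_l)\,u'(x_i),\qquad JV=2(y_i-\mu)\,J\mu .$$
The ranks of positive mass form an interval, and its interior ranks all have the maximum mass. Thus $m_{l+1}>m_l$ forces $y_i$ to be the smallest value in the window, and $m_{l+1}<m_l$ forces it to be the largest. All values lie in an interval of length $1$, so in both cases
$$V\le\sum_km_k(y_{(k)}-y_i)^2\le|\mu-y_i| .$$
It follows that
$$JV\le-2V|J\mu|\le0. \tag{7}$$
If $a<L$ and $\chi_a>0$, then $V_a\ge\eta^2/10$. Also $J\mu_L=0$, because the last window gives equal mass to all ranks. By (6), (7), and the chain rule, a large enough $C_2$ ensures
$$|J\tilde F_\pm|\le C_2\beta\eta^{-2}\sum_a\lambda_a(-JV_a)=:\omega .$$
The jump of $b$ is exactly $-\omega(e_i-e_j)$.

*Smoothing.* Apply the divergence theorem in each chamber. It shows that the distributional derivatives of $\tilde F_\pm$ and $b$ have the form (2). Here $A$ and $A'$ are the derivatives within chambers, while $\alpha_{ij}$ and $\omega_{ij}$ are measures on $\{x_i=x_j\}$ with $|\alpha_{ij}|\le\omega_{ij}$.

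Convolve $\tilde F_\pm$ and $b$ with a smooth probability density supported in $[-\sigma,\sigma]^n$, where $\sigma\le\eta$. Then (2) holds pointwise with the same bounds, and $\sup|\langle x,b\rangle|$ grows by at most $\sigma\sup\|b\|_1$. Since $H_q$ is $1$-Lipschitz for the maximum norm, the smoothed functions $F_\pm$ still enclose it. For small enough $\sigma$, their expected difference at $X$ remains $O(\eta)$. ∎

### 2.3 Comparing the Weighted Means

*Proof of Theorem 1.* Let $x=\sum_iw_i(P')p_i$. Both $x$ and $\mathcal M(P)$ lie in the convex hull of $P$, so we may assume that $\delta$ is small. The case $\delta=0$ follows by taking a limit. For any $x$ in this convex hull,
$$\|x-\mathcal M(P)\|^2\le2\max_q|\langle x-\mathcal M(P),p_q\rangle| . \tag{8}$$

Take $\eta=\delta^{1/9}$. Applying Lemma 2 to the functions of Lemma 3 gives
$$|\mathbf EH_q(X)-\mathbf EH_q(Y)|=O(\eta+\delta\eta^{-8})=O(\eta).$$
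By (3), $\langle\mathcal M(P),p_q\rangle$ and $\langle\mathcal M(P'),p'_q\rangle$ differ by $O(T^2\eta)=O(\delta^{1/10})$. By (1) and $|\Gamma_{iq}|\le2\delta$, the latter is within $2\delta$ of $\langle x,p_q\rangle$. Now apply (8). ∎

## 3 A Deterministic Algorithm for Approximating the Projection Median

For fixed $\epsilon$, Theorem 1 reduces the dimension to $O(\log n)$. A grid fine enough for a Lipschitz error estimate would still have $n^{\Theta(\log\log n)}$ points. We show that a much coarser grid suffices when the embedded points have small coordinates.

### 3.1 Reducing the Dimension

We use the deterministic Johnson–Lindenstrauss theorem [9]: given $n$ points in $\mathbb R^n$, a $\delta$-distortion in dimension $O(\delta^{-2}\log n)$ can be computed in time polynomial in $n$ and $1/\delta$.

**Lemma 4.** *Let $0<\delta\le1/2$. In deterministic time $O(n^2d)+n^{O(\delta^{-2})}$ one can compute a $\delta$-distortion $P'\subseteq\mathbb R^k$ of $P$ with $p_1'=0$ and $\|p'_i\|_\infty\le B/\sqrt k$ for all $i$. Here $k=O(\delta^{-2}\log n)$ and $1\le B=O(\sqrt{\log(1/\delta)})$.*

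*Proof.* Compute coordinates in the span of $P$, and then a $(\delta/4)$-distortion $z_1=0,z_2,\dots,z_n$ in dimension $k_0=O(\delta^{-2}\log n)$. For $\sigma\in\{\pm1\}^{k_0}$, let $f_\sigma(z)$ be $\langle\sigma,z\rangle$ clipped to $[-B,B]$. For pairs with $z_i\ne z_j$, put
$$\rho_{ij}(\sigma)=\frac{(f_\sigma(z_i)-f_\sigma(z_j))^2}{\|z_i-z_j\|^2}.$$
For uniform $\sigma$, this is at most the square of a normalized Rademacher sum. Equality holds unless clipping occurs, which has probability at most $4e^{-B^2/4}$. By Cauchy–Schwarz, a suitable $B$ gives $1-\delta/4\le\mathbf E\rho_{ij}\le1$. The same domination gives $\mathbf Ee^{\pm\theta(\rho_{ij}-\mathbf E\rho_{ij})}\le e^{O(\theta^2)}$ for small $\theta>0$.

Choose $\sigma_1,\dots,\sigma_k$ in turn, each by exhaustive search, to minimize the running value of
$$\sum_{i<j}\cosh\Big(\theta\sum_t\big(\rho_{ij}(\sigma_t)-\mathbf E\rho_{ij}\big)\Big).$$
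The final value is at most $n^2e^{O(\theta^2k)}$. Each empirical mean of $\rho_{ij}$ is therefore within $O(\theta+\log n/(\theta k))$ of its expectation. This is at most $\delta/4$ for suitable $\theta=\Theta(\delta)$ and $k$. Take $p'_i=k^{-1/2}(f_{\sigma_t}(z_i))_{t\le k}$. ∎

### 3.2 Rounding the Directions

For $0<\tau\le1$, consider the grid $t_i=\operatorname{sign}(i)\,\tau\sqrt{|i|}$, for $i\in\mathbb Z$. Round a standard normal variable $g_0$ at random to one of its two neighbours in the grid, so that the result $\xi_0$ satisfies $\mathbf E[\xi_0\mid g_0]=g_0$. Let $\xi\in\mathbb R^k$ consist of independent copies of $\xi_0$. For $P'$ as in Lemma 4, put $W=(\langle p'_i,\xi\rangle)_{i\le n}$.

**Lemma 5.** *If $F$ is $K$-regular, then $|\mathbf EF(W)-\mathbf EF(Y)|\le10\tau^2B^2K$.*

*Proof.* Let $h\in\mathbb R^k$ have independent coordinates, each distributed as $\xi_0$ with probability $s$ and as $g_0$ otherwise. Define
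$$\kappa(t)=\mathbf E(\xi_0-t)_+-\mathbf E(g_0-t)_+,\qquad\psi_s(t)=\mathbf E[h_1\mathbf 1_{h_1>t}] .$$
The variables are centred. Thus, for smooth $f$ with bounded derivatives, Taylor's formula and Fubini's theorem give
$$\mathbf Ef(\xi_0)-\mathbf Ef(g_0)=\int f''\kappa,\qquad\mathbf E[h_1f(h_1)]=\int f'\psi_s . \tag{9}$$
In particular, $\int\psi_s=\mathbf Eh_1^2\le2$.

Let $\phi$ be the normal density, and suppose $0\le t_i<t<t_{i+1}$. Only the grid cell containing $t$ contributes to $\kappa(t)$, so
$$0\le\kappa(t)\le\tau^2\phi(t_i)\le2\tau^2\phi(t_{i+1}).$$
Both components of the mixture give $\psi_s(t)\ge\mathbf E[g_0\mathbf 1_{g_0>t_{i+1}}]=\phi(t_{i+1})$. By symmetry, $0\le\kappa\le2\tau^2\psi_s$ almost everywhere.

Let $v_j\in\mathbb R^n$ list the $j$th coordinates of the points of $P'$. Put $x=\sum_jh_jv_j$ and $b_j=\langle v_j,b(x)\rangle$, and write $\partial_j$ for $\partial/\partial h_j$. Since $\|v_j\|_\infty^2\le B^2/k$, (2) gives
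$$|\partial_j^2F(x)|\le2KB^2/k-\partial_jb_j .$$
Differentiate the product measure in $s$, and apply both parts of (9) to each coordinate in turn:
$$\Big|\frac{\mathrm d}{\mathrm ds}\mathbf EF(x)\Big|\le2\tau^2\sum_j\Big(\frac{4KB^2}k-\mathbf E[h_jb_j]\Big)=2\tau^2\big(4KB^2-\mathbf E\langle x,b(x)\rangle\big).$$
This is at most $10\tau^2B^2K$. ∎

### 3.3 Approximating the Projection Median in Polynomial Time

**Algorithm 1.** *Set $\tau=\delta=c_0\epsilon^{20}$ for a small constant $c_0$, and set $\eta=\delta^{1/9}$.*

1. *Compute $P'$ by Lemma 4.*
2. *For each $q$, compute $c_q=T^2\,\mathbf E\big[H_q(W)\mathbf 1_{\|\xi\|^2\le k/\delta}\big]$ by enumerating the values of $\xi$.*
3. *Among all averages $x$ of $\lceil\eta^{-2}\rceil$ points of $P$, with repetition allowed, return one that minimizes $\max_q|\langle x,p_q\rangle-c_q|$.*

**Theorem 6.** *Algorithm 1 is deterministic and returns a point within $\epsilon\Delta$ of $\mathcal M(P)$ in time $O(n^2d)+n^{O(\epsilon^{-41})}$.*

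*Proof.* Lemmas 2 and 5, applied to the functions of Lemma 3, give $|\mathbf EH_q(W)-\mathbf EH_q(X)|=O(\eta)$. By Markov's inequality, Step 2 omits probability at most $2\delta$. Hence (3) gives
$$|c_q-\langle\mathcal M(P),p_q\rangle|=O(\delta^{1/10}).$$
An average of $\lceil\eta^{-2}\rceil$ independent draws from the weights $w_i(P)$ has mean squared error at most $\eta^2$ (Maurey's argument). Some candidate in Step 3 is therefore within $\eta$ of $\mathcal M(P)$. The minimum in that step is thus $O(\delta^{1/10})$. By (8), the output has error $O(\delta^{1/20})$, which is at most $\epsilon$ for small $c_0$.

The values in Step 2 correspond to vectors in $\mathbb Z^k$ of $\ell_1$-norm at most $k\delta^{-3}$. Their number is $O(\delta^{-3})^k=n^{O(\delta^{-2}\log(1/\delta))}$, and their probabilities are explicit in $\Phi$ and $\phi$. Given the Gram matrix of $P$, the search in Step 3 takes time $n^{O(\eta^{-2})}$. ∎

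## 4 A Faster Randomized Algorithm

Projecting a point onto $M$ independent directions directly costs $\Theta(dM)$. We reduce this to $O(d+M\log M)$, while increasing the variance by only a constant factor.

Structured directions have been used for quadrature [5, 6], for Lipschitz functions of one projection [4], and for random Fourier features [11]. Here the integrand $p_*$ is discontinuous and depends on all $n$ projections. We combine the convolution structure of Dick et al. [6] with Latin hypercube sampling [12] and sparse corrections.

### 4.1 Generating the Directions

Let $M\ge8$ be a power of two, $\gamma$ the standard normal law, and $R=\Phi^{-1}$. For $1\le j\le M$, the *stratum* $\gamma_j$ is the law of $R(y)$ for $y$ uniform on $I_j=[(j-1)/M,j/M]$.

**Lemma 7.** *Let $\upsilon$ be uniform on $[-1,1]$. In $O(M)$ time one can find polynomials $R_j$ of degree at most two, and numbers $q_j\in(0,1]$ with $\sum_jq_j=O(1)$, such that*
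$$\gamma_j=(1-q_j)\operatorname{Law}(R_j(\upsilon))+q_j\gamma_j^*,$$
*where $\gamma_j^*$ is a law that can be sampled in constant expected time.*

*Proof.* By symmetry, consider $j\le M/2$. For $j\ge2$, Mills' inequality gives $(1+|R|)R'=O(M/j)$ on $I_j$. We have $R''=R(R')^2$ and $R'''=(1+2R^2)(R')^3$. Thus $R'$ varies by a bounded factor on $I_j$, and $R'''=O(M^2/j^2)R'$.

Let $\tilde R$ be the quadratic that interpolates $R$ at the ends and midpoint of $I_j$. Rolle's theorem gives
$$|\tilde R'-R'|=O(j^{-2})R',\qquad(1+|R|)\,|\tilde R-R|=O(j^{-3}).$$
Since $\phi(R)R'=1$, it follows that $\phi(\tilde R)\tilde R'=1+O(j^{-2})$.

For $j$ above a constant, $\tilde R$ is therefore increasing. The law of $\tilde R(y)$ then has a density $\vartheta$ relative to $\gamma_j$ with $|\vartheta-1|\le q_j:=C_3/j^2\le1/2$. The residual density $(1-(1-q_j)\vartheta)/q_j$ lies in $[0,2]$, so it can be sampled by rejection from $\gamma_j$. An affine change of variable turns $\tilde R$ into $R_j$. For the remaining $j$, take $q_j=1$ and $R_j=0$. ∎

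**Lemma 8.** *There is a random $M\times d$ matrix $G$ whose rows $G_t$ are each standard Gaussian, such that every square-integrable function $f$ satisfies*
$$\operatorname{Var}\Big(\frac1M\sum_tf(G_t)\Big)=O(1/M)\operatorname{Var}f(g).$$
*Sampling a representation of $G$, and multiplying a vector by $G$ or $G^{\mathsf T}$, take expected time $O(d+M\log M)$.*

*Proof. Construction.* Index the rows by the group $\mathbb F_2^{\log_2M}$. First draw shared tables $\mathcal T$, with all choices uniform and independent. For each $k\in\{1,2,3\}$, they contain a bijection $\pi_k$ from the group to $\{1,\dots,M\}$, and unit vectors $v_{k,1},\dots,v_{k,M}\in S^2$. They also contain a unit vector $\theta_t\in S^3$ for each row.

Given $\mathcal T$, generate the columns independently. For one column, draw uniform group elements $s_k$, uniform vectors $u_k\in S^2$, and a standard Gaussian $Z\in\mathbb R^4$. Mark each pair $(k,j)$ independently with probability $q_j$. Let $\xi_{k,j}$ be a fresh sample from $\gamma_j^*$ if the pair is marked, and $R_j(\langle u_k,v_{k,j}\rangle)$ otherwise. With $\rho=1/M$, the entry in row $t$ is
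$$N_t=\sqrt{\frac{1-\rho}3}\,\sum_{k=1}^3\xi_{k,\pi_k(t+s_k)}+\sqrt\rho\,\langle\theta_t,Z\rangle . \tag{10}$$

By Archimedes' theorem, $\langle u_k,v_{k,j}\rangle$ is uniform on $[-1,1]$ when either vector is fixed. Fixing $v_{k,j}$ shows that each row is standard Gaussian even conditionally on $\mathcal T$. Fixing $u_k$ shows that, unconditionally, the $\xi_{k,j}$ are independent with laws $\gamma_j$. They are also independent of the bijections and shifts.

*Running time.* Mark the $O(1)$ indices with $q_j=1$ directly. For the others, use an alias table to sample a Poisson process with intensities $-\ln(1-q_j)$, whose sum is $O(1)$. This takes constant expected time per column.

Expand $R_j(\langle u_k,v_{k,j}\rangle)$ in the ten monomials of degree at most two in $u_k$. Ignoring marks, the first term of (10) becomes a sum of thirty matrix products. Each is a group convolution matrix times a matrix with at most one nonzero entry per column. The Walsh–Hadamard transform applies each convolution in $O(M\log M)$ time. The marks add $O(1)$ expected entries per column, and the last term of (10) has rank at most four. This proves the time bounds.

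*Reduction to one column.* Fix rows $t\ne t'$. Let $h_a$ be the orthonormal Hermite polynomials. Define an operator $S$ on the centred functions in $L^2(\gamma)$ by
$$S_{ab}=\mathbf E[h_a(N_t)h_b(N_{t'})\mid\mathcal T],\qquad a,b\ge1 .$$
It is a contraction. We claim that
$$\|\mathbf ES\|=O(1/M),\qquad\mathbf E\|S\|^2=O(1/M). \tag{11}$$

Let $f=\sum_{I\subseteq\{1,\dots,d\}}f_I$ be the orthogonal decomposition in which $f_I$ depends only on the coordinates in $I$ and is centred in each. Conditional independence of the columns gives
$$\operatorname{Cov}(f(G_t),f(G_{t'}))=\sum_{I\ne\emptyset}\mathbf E\langle f_I,S^{\otimes I}f_I\rangle .$$
Use the first bound in (11) for $|I|=1$ and the second for $|I|\ge2$. The covariance is then $O(1/M)\operatorname{Var}f(g)$, which proves the lemma. It remains to establish (11).

*The first bound.* The four pairs of corresponding summands in $N_t$ and $N_{t'}$ are independent. Each of the first three is sampled from two distinct, uniformly chosen strata. For centred functions with stratum means $f_j$ and $f'_j$, the expected product is $-\sum_jf_jf'_j/(M(M-1))$. The associated operator thus has norm at most $1/(M-1)$.

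Decompose centred functions of $N_t$ and $N_{t'}$ orthogonally in the four summands. Components involving one of the first three have correlation at most $1/(M-1)$ in absolute value. By the Hermite expansion, the component involving only the fourth carries at most a fraction $\rho$ of the squared norm. Hence $\|\mathbf ES\|\le1/(M-1)+\rho$.

*The second bound.* Let $\nu_k$ be the empirical law of the pairs $(\xi_{k,\pi_k(x)},\xi_{k,\pi_k(x+t+t')})$, as $x$ ranges over the group. We first show that every $h\in L^2(\gamma^2)$ satisfies
$$\mathbf E\big(\nu_k(h)-\gamma^2(h)\big)^2\le5\|h\|^2/M. \tag{12}$$
We may assume that $h$ is symmetric and centred. Then $\nu_k(h)$ averages $h$ over a random perfect matching of the strata. Let $a_{ij}$ be the mean of $h$ under $\gamma_i\otimes\gamma_j$. Since $\sum_{i,j}a_{ij}=0$, inclusion–exclusion gives
$$\sum_{i,j,l,l'\text{ distinct}}a_{ij}a_{ll'}=\Big(\sum_ia_{ii}\Big)^2-4\sum_i\Big(\sum_{j\ne i}a_{ij}\Big)^2+2\sum_{i\ne j}a_{ij}^2 .$$
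This is at most $M\sum_{i,j}a_{ij}^2\le M^3\|h\|^2$. Separating equal and distinct edges of the matching now yields
$$\mathbf E\nu_k(h)^2\le\Big(\frac2{M-1}+\frac M{(M-1)(M-3)}\Big)\|h\|^2,$$
which implies (12) for $M\ge8$.

Put $c=\langle\theta_t,\theta_{t'}\rangle$. Average $h_a(N_t)h_b(N_{t'})$ over $Z$, and call the result $\Psi_{ab}$. It is a polynomial in the three pairs of summands. Averaging over the shifts shows that $S_{ab}$ is the conditional expectation of $(\nu_1\otimes\nu_2\otimes\nu_3)(\Psi_{ab})$ given $\mathcal T$.

For $A\subseteq\{1,2,3\}$, let $\Psi_{ab}^A$ be obtained by integrating the pairs outside $A$ against $\gamma^2$. Expand each $\nu_k$ as $\gamma^2+(\nu_k-\gamma^2)$. The $\nu_k$ and $c$ are independent, so the operator bounds (12) multiply under tensor products. Jensen's inequality and Cauchy–Schwarz give
$$\mathbf E\|S\|^2\le\sum_{a,b\ge1}\mathbf ES_{ab}^2\le8\sum_A(5/M)^{|A|}\,\mathbf E\sum_{a,b\ge1}\|\Psi_{ab}^A\|^2. \tag{13}$$

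Put $\lambda=(1-\rho)|A|/3$. For $A\ne\emptyset$, let $y,y'$ be the normalized sums of the retained summands. Under the product Gaussian measure they are independent standard normals. The Hermite generating function gives
$$\Psi_{ab}^A=\sum_{i\le\min(a,b)}\sqrt{\tbinom ai\tbinom bi}\,(\rho c)^i\lambda^{(a+b)/2-i}h_{a-i}(y)h_{b-i}(y').$$
Consequently,
$$\sum_{a,b\ge0}\|\Psi_{ab}^A\|^2=\sum_{i\ge0}\frac{(\rho c)^{2i}}{(1-\lambda)^{2i+2}}=\frac1{(1-\lambda)^2-\rho^2c^2}.$$
For $|A|\in\{1,2\}$ this is $O(1)$. For $|A|=3$ it equals $M^2/(1-c^2)$. This has expectation $2M^2$, because $c$ has density $\frac2\pi\sqrt{1-c^2}$. For $A=\emptyset$ we have $\Psi_{ab}^A=\mathbf 1_{a=b}(\rho c)^a$, so the sum over $a,b\ge1$ is $O(M^{-2})$. Every term of (13) is therefore $O(1/M)$. ∎

### 4.2 Approximating the Projection Median Using These Directions

We combine repeated estimates by a median, as in median-of-means estimation [14]. The following standard observation lets us use the rectilinear (coordinatewise) median.

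**Lemma 9.** *If a ball with centre $o$ and radius $r$ contains at least three quarters of a finite multiset, then any rectilinear median $y$ of the multiset satisfies $\|y-o\|\le2r$.*

*Proof.* Let $N$ be the size of the multiset. For each coordinate $j$, at least $N/4$ of the points $x$ in the ball satisfy $|x_j-o_j|\ge|y_j-o_j|$. Summing squares gives $(N/4)\|y-o\|^2\le Nr^2$. ∎

**Algorithm 2.** *Given integers $m$ and $k$, let $M$ be the least power of two that is at least $\max(8,\min(m,d))$. Let $y$ be a rectilinear median of $P$. Repeat $k$ times:*

1. *Generate $\lceil m/M\rceil$ independent matrices by Lemma 8.*
2. *Multiply each point of $P$ by each matrix, and find $p_*(G_t)$ for every row by linear-time selection.*
3. *Average over all rows either $p_*(G_t)$ (version A), or $y+\langle p_*(G_t)-y,G_t\rangle G_t$ (version B).*

*Return a rectilinear median of the $k$ averages.*

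**Theorem 10.** *Let $0<\zeta\le1/2$, and let $r$ be the radius of the smallest ball containing at least $3n/4$ points of $P$. For suitable $m$ and $k$, each of the following error bounds holds with probability at least $1-\zeta$.*

1. *Version A has error at most $\epsilon\Delta$, in expected time $O((nd+n\epsilon^{-2}\log d)\log(1/\zeta))$. If $\epsilon\ge d^{-1/3}$ and $1/\zeta$ is bounded by a fixed power of $d$, then expected time $O(nd)$ suffices.*
2. *Version B has error at most $\epsilon r$, in expected time $O(nd\epsilon^{-2}\log d\log(1/\zeta))$.*

*Proof.* One repetition takes expected time $O(nd+nm\log d)$, where version B uses multiplication by $G^{\mathsf T}$ in Step 3. Both averages are unbiased by (1). Applying Lemma 8 to each coordinate shows that version A has mean squared error $O(\Delta^2/m)$.

For version B, let $o$ be the centre of the ball, and put $f_x(g)=\langle p_*(g)-x,g\rangle$. At least $n/4$ points $p$ in the ball satisfy $|\langle p-o,g\rangle|\ge|f_o(g)|$. Summing squares and taking expectations gives $\mathbf Ef_o^2\le4r^2$. Lemma 9 then gives $\mathbf Ef_y^2\le16r^2$. By homogeneity,
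$$\mathbf E\|f_y(g)g\|^2=(d+2)\,\mathbf Ef_y^2 .$$
The mean squared error of version B is thus $O(dr^2/m)$.

For a parameter $\ell>1$ and a large constant $C_4$, take $m=\lceil C_4\ell\epsilon^{-2}\rceil$ in version A and $m=\lceil C_4\ell d\epsilon^{-2}\rceil$ in version B. Each average then exceeds half the permitted error with probability at most $1/(16\ell)$. By Lemma 9, the output fails only if more than $k/4$ of the averages do so. This has probability at most $2^k(16\ell)^{-k/4}=\ell^{-k/4}$. Take $k=\lceil4\log(1/\zeta)/\log\ell\rceil$. Use $\ell=2$ for the general bounds, and $\ell=d^{1/4}$ for the $O(nd)$ bound. ∎

Time $O(nd)$ is optimal for $\epsilon\le1/8$ and $\zeta\le1/3$ when the input is an array. Indeed, $N$ copies of $e_1$ and $N+1$ copies of the origin have projection median $0$. Changing any one copy of the origin to $e_j$, for any $j\ge2$, moves it to $(e_1+e_j)/4$. Detecting such a change requires $\Omega(nd)$ probes.

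The guarantee of version B cannot be obtained by sampling the weights a number of times that depends only on $n$, $d$, and $\epsilon$. For $P=\{0,0,e_1,e_1,Le_2\}$ with $L$ large, we have $r=1/2$. The last point has weight $\arctan(1/L)/\pi$. As $L$ grows it is almost never sampled, although its contribution tends to $e_2/\pi$.

## 5 Discussion and Directions for Further Research

The weighted mean expression for the projection median survives small relative changes in all distances, uniformly in $n$ and $d$. For fixed accuracy, the projection median can be approximated in deterministic polynomial time, or in expected linear time with constant failure probability.

We have not optimized the exponents $1/20$ and $41$. The deterministic algorithm is of theoretical interest only, and we do not know whether its running time can be made polynomial in $1/\epsilon$ as well. The best exponent in Theorem 1 is also open.

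For constant failure probability, Theorem 10 removes all dependence on $\epsilon$ from the running time when $\epsilon^{-2}\le d/\log d$. It does not determine the smallest $c$ for which time $O(\epsilon^{-c}nd)$ is possible for all $n$, $d$, and $\epsilon$. That part of the question in [8] remains open.

## References

[1] R. Basu, B. B. Bhattacharya, and T. Talukdar. The projection median of a set of points in $\mathbb R^d$. *Discrete and Computational Geometry*, 47(2):329–346, 2012.

[2] S. Chatterjee. An error bound in the Sudakov–Fernique inequality. arXiv:math/0510424, 2005.

[3] F. Chen and G. Nason. A new method for computing the projection median, its influence curve and techniques for the production of projected quantile plots. *PLoS ONE*, 15(5):e0229845, 2020.

[4] Y. Cherapanamjeri and J. Nelson. Uniform approximations for randomized Hadamard transforms with applications. arXiv:2203.01599, 2022.

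[5] J. Dick, T. Goda, and H. Murata. Toeplitz Monte Carlo. arXiv:2003.03915, 2020.

[6] J. Dick, F. Y. Kuo, Q. T. Le Gia, and C. Schwab. Fast QMC matrix-vector multiplication. arXiv:1501.06286, 2015.

[7] S. Durocher and D. Kirkpatrick. The projection median of a set of points. *Computational Geometry: Theory and Applications*, 42(5):364–375, 2009.

[8] S. Durocher, A. Leblanc, and M. Skala. The projection median as a weighted average. *Journal of Computational Geometry*, 8(1):78–104, 2017.

[9] L. Engebretsen, P. Indyk, and R. O'Donnell. Derandomized dimensionality reduction with applications. In *Proceedings of the Symposium on Discrete Algorithms (SODA)*, 2002.

[10] M. Ledoux. *The Concentration of Measure Phenomenon*. American Mathematical Society, 2001.

[11] S. Mahabadi, S. Silwal, and T. Wagner. Random Fourier features in near-linear time. arXiv:2610.14751, 2026.

[12] M. D. McKay, R. J. Beckman, and W. J. Conover. A comparison of three methods for selecting values of input variables in the analysis of output from a computer code. *Technometrics*, 21(2):239–245, 1979.

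[13] R. Meka. A polynomial time approximation scheme for computing the supremum of Gaussian processes. *Annals of Applied Probability*, 25(2):465–476, 2015.

[14] S. Minsker. Geometric median and robust estimation in Banach spaces. *Bernoulli*, 21(4):2308–2335, 2015.

[15] OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math, 2026.

[16] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 22(4):1679–1706, 1994.
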